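# How many colors does the Schwarz method for nonlinear variational inequalities need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the multiplicative Schwarz method in $W_0^{1,s}(\Omega)$, $\Omega\subset\mathbf R^d$, $1<s<\infty$. The subdomains have arbitrary shapes and diameters at most a sufficiently small $H$, and those of the same color are disjoint. We prove that a decomposition with $m$ colors can be stable for all pointwise convex constraints if and only if $m>\min\{s,d\}$. For linear finite elements on quasi-uniform meshes, with pointwise relaxation added to the subdomain solves, we find the exact order of the best stability constant of the one and two-level methods, for every $m\le d+1$ and in the worst case over the constraints. For $m\le d$ and fixed $H$, this constant grows like $h^{m/s-1}$ if $m<s$ and like $|\ln h|$ if $m=s$. We deduce lower bounds on the number of iterations for the $s$-Laplacian, which are sharp for $s=2$.

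**Keywords:** domain decomposition, Schwarz method, variational inequalities, coloring, lower bounds, Hardy inequality, topological degree

**AMS subject classification:** 65N55, 65N30, 46E35

## 1 Introduction

In the multiplicative Schwarz method, disjoint subdomains receive the same color and are treated simultaneously. The number $m$ of colors is therefore the number of successive rounds of subdomain solves in one iteration. Convergence rates have been obtained by Tai and Xu [18] for convex minimization, by Badea, Tai and Wang [3] for variational inequalities, and by Badea [1], [2] for strongly nonlinear inequalities in $W^{1,s}$. In [1], the decomposition enters the error estimates through a stability constant $C_0$. The number of colors is tied there to the dimension: 2, 4 and 8 colors are allowed for $d=1,2,3$. By Lebesgue's covering theorem, small open subdomains which cover the domain need at least $d+1$ colors.

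The known lower bounds concern prescribed decompositions. We mention those of Brenner [4] for small overlaps, of Brenner and Sung [5] for substructuring, and the recent sharp bounds of Park [16] for multigrid methods applied to quadratic variational inequalities. Karasev [11] and Matdinov [13] treat arbitrary colorings of a grid with few colors, but they estimate the size of the monochromatic components and not the stability of a space decomposition.

The goal of this paper is to find how far the number of colors and the constant $C_0$ in [1] can be reduced by *any* choice of the subdomains, which are not required to cover the domain. For small subdomains, the least number of colors in the Sobolev space is
$$\min\{\lfloor s\rfloor,d\}+1 .$$
Thus, in every dimension, two colors suffice for $s<2$ and three for $s=2$, whereas Lebesgue's number $d+1$ is necessary exactly when $s\ge d$.

To state the finite element result, let $0<h\le H$ and $L=1+\ln(H/h)$. We write
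$$
C_{d,s}=\begin{cases}1&s>d\\ L^{(d-1)/d}&s=d\\ (H/h)^{(d-s)/s}&s<d,\end{cases}
\qquad
G=\begin{cases}1&m>\min\{s,d\}\\ L^{1/s}&m=s\le d\\ (H/h)^{(s-m)/s}&m<s,\ m\le d,\end{cases}
$$
where $C_{d,s}$ is the factor appearing in [1]. Let $\kappa=1$ if $m=s\le d$, and $\kappa=0$ otherwise. On quasi-uniform meshes, with pointwise relaxation allowed, we prove that the best constant $C_0$ valid for all pointwise constraints in the $l$-level method has the order
$$
\Lambda_l=P_l\,G+\kappa L,\qquad P_1=1/H,\quad P_2=\min\{1/H,\ C_{d,s}\}. \tag{1.1}
$$
The main contribution is the lower bound for $m\le\min\{s,d\}$, which requires no regularity of the subdomains. Its hardest part is the term $\kappa L$, which includes the Laplacian with two colors.

Several of our tools come from elsewhere. The upper bounds use shifted cubic partitions, classical in dimension theory (cf. [15]). They also control a singular partition of unity by Hardy's inequality, as has been done for weak overlaps at the boundary [12], [17]. Our first lower bound uses averaging as in the degree theory of Brezis and Nirenberg [6], and is analogous to the energy bounds for vortices [10]. The second uses a randomized form of the Federer–Fleming deformation [8], with random simplices in the spirit of [9].

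Section 2 recalls the abstract framework. Section 3 determines the number of colors in Sobolev spaces, and Section 4 proves (1.1). In Section 5 we turn these results into iteration counts.

## 2 General framework

Let $V_1,\dots,V_N$ be closed subspaces of a reflexive Banach space $V$, and let $K\subset V$ be nonempty, closed and convex. The minimizer $u$ of a convex functional $F$ on $K$ is approximated as follows.

**Algorithm 2.1.** *Choose $u^0\in K$. For $n\ge0$ and $i=1,\dots,N$, let $u^{n+i/N}$ minimize $F$ on $K\cap(u^{n+(i-1)/N}+V_i)$.*

**Assumption 2.1.** *There is a constant $C_0$ with the following property. If $v,w\in K$, $w_i\in V_i$, and $u_i:=w+\sum_{j\le i}w_j\in K$ for all $i$, then there are $v_i\in V_i$ such that*
$$
u_{i-1}+v_i\in K,\qquad \sum_i v_i=v-w,\qquad \sum_i\|v_i\|\le C_0\Big(\|v-w\|+\sum_i\|w_i\|\Big).
$$

This is Assumption 3.1 of [1], written with sums of norms instead of their $p$-th powers. The change affects $C_0$ by a factor of at most $N$, and $N$ will be bounded.

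We recall Theorems 2.1 and 3.1 of [1]. Let $F$ be coercive and Gâteaux differentiable, and suppose that on each bounded set
$$\langle F'(v)-F'(w),v-w\rangle\ge \alpha\|v-w\|^p,\qquad \|F'(v)-F'(w)\|\le \beta\|v-w\|^{q-1},$$
where $p\ge q>1$ and $\alpha,\beta>0$. Then Assumption 2.1 implies that $u^n\to u$, at a geometric rate if $p=q$ and at an algebraic rate otherwise. For $p=q=2$,
$$
F(u^n)-F(u)\le(1-c\,C_0^{-2})^n\,\big(F(u^0)-F(u)\big), \tag{2.1}
$$
where $c>0$ depends only on $\beta/\alpha$ and $N$.

In function spaces we replace the recursive construction of the $v_i$ in [1] by a closed formula. Given weights $\theta_i\ge0$ with $\sum_i\theta_i=1$, put
$$
v_j=\theta_j(v-u_{j-1})+\Big(\sum_{i>j}\theta_i\Big)w_j . \tag{2.2}
$$
The terms containing the $w_i$ cancel on summation, so $\sum_jv_j=v-w$. Moreover,
$$
u_{j-1}+v_j=\theta_jv+\Big(\sum_{i<j}\theta_i\Big)u_{j-1}+\Big(\sum_{i>j}\theta_i\Big)u_j \tag{2.3}
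$$
is a pointwise convex combination of three elements of $K$.

## 3 The multiplicative Schwarz method in Sobolev spaces

Let $\Omega\subset\mathbf R^d$ be a bounded Lipschitz domain and $1<s<\infty$. We take $V=W_0^{1,s}(\Omega)$ with the norm $|v|_{1,s}=\|\nabla v\|_{0,s}$, and extend functions by zero. The mean of $f$ over $B$ is $\langle f\rangle_B$, and $M$ is the uncentered Hardy–Littlewood maximal operator. Pointwise constraints are described as in [1].

**Property 3.1.** *The set $K$ contains $\theta v+(1-\theta)w$ whenever $v,w\in K$, $\theta\in C^1(\bar\Omega)$ and $0\le\theta\le1$.*

An *$(m,H)$-decomposition* is a family of open sets $\Omega_1,\dots,\Omega_m\subset\Omega$ whose connected components have diameters at most $H$. The components of $\Omega_i$ are the *subdomains* of color $i$, and $V_i=W_0^{1,s}(\Omega_i)$.

Throughout, $1\le m\le d+1$ and $R=4m(m+1)H$. We fix a closed cube $D\subset\Omega$ with edges parallel to the axes, and a function $0\le\zeta\in C_c^\infty(\Omega)$ equal to 1 near $D$. We assume $H\le H_0\le 1$, where $H_0$ is so small that the side of $D$ exceeds $100R$ and $\zeta=1$ within distance $H_0$ of $D$. The positive constants $c,C$ depend only on $\Omega$, $d$, $s$ and, in Section 4, on the mesh regularity. They never depend on the decomposition.

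**Theorem 3.1.** *Let $H\le H_0$.*

*(i) If $m>\min\{s,d\}$, there is an $(m,H)$-decomposition for which Assumption 2.1 holds with $C_0\le C/H$ for all $K$ having Property 3.1.*

*(ii) If $m\le\min\{s,d\}$, then $\zeta\notin V_1+\dots+V_m$ for every $(m,H)$-decomposition. In particular, Assumption 2.1 fails for $K=V$.*

*(iii) If $m<s$ and $m\le d$, then $\operatorname{dist}(\zeta,V_1+\dots+V_m)\ge c$ for every $(m,H)$-decomposition.*

### 3.1 Shifted partitions

Let $H'=H/\sqrt d$ and
$$
\Gamma_i=\{x:\ x_a\in H'(\mathbf Z+i/m)\text{ for some }a\},\qquad \Omega_i=\Omega\setminus\Gamma_i,\qquad i=1,\dots,m. \tag{3.1}
$$
This is an $(m,H)$-decomposition. Let $\delta_i=\operatorname{dist}(\cdot,\Gamma_i)$ and $\rho=\sum_i\delta_i$. For a parameter $0<h\le H$ we define
$$
\omega=\frac1{\rho+h},\qquad \theta_i=\frac{(\delta_i-h)_+}{\max\{h,\sum_j(\delta_j-h)_+\}},\qquad \theta_*=1-\sum_{i=1}^m\theta_i .
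$$
The denominator of $\theta_i$ is at least $(\rho+h)/(m+2)$. Hence
$$
|\nabla\theta_i|+|\nabla\theta_*|\le C\omega,\qquad \theta_*\ge0,\qquad \theta_*=0\ \text{ where }\rho\ge(m+1)h. \tag{3.2}
$$

**Lemma 3.1.** *For every cube $Q$ of side $H$ and every $f\in W^{1,s}(\mathbf R^d)$,*
$$
\|\omega\|_{0,s,Q}\le CGH^{d/s-1},\qquad \|\omega(f-\langle f\rangle_Q)\|_{0,s,Q}\le C(G+\kappa L)|f|_{1,s,3Q}. \tag{3.3}
$$
*Consequently,*
$$
\|\omega f\|_{0,s}\le CGH^{-1}\|f\|_{0,s}+C(G+\kappa L)|f|_{1,s}. \tag{3.4}
$$

*Proof.* If $\rho(x)<H'/m$, the $m$ distances $\delta_i(x)$ are attained in distinct coordinates. Then $m\le d$, and $\rho(x)$ is at least the distance from $x$ to the intersection of the corresponding $m$ hyperplanes. Thus, on $Q$,
$$\omega\le C/H+\sum_\Pi\big(\operatorname{dist}(\cdot,\Pi)+h\big)^{-1}.$$
The sum is over boundedly many planes $\Pi$ of codimension $m$ within distance $H$ of $Q$, and is empty if $m=d+1$. The term $C/H$ is handled by Poincaré's inequality, so it suffices to treat one plane.

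Let $W(r)=\int_0^r(t+h)^{-s}t^{m-1}dt$. Then $W(CH)\le CH^{m-s}G^s$, which gives the first estimate in (3.3).

By the weighted Hardy inequality [14], a function $\varphi$ vanishing at $t=CH$ satisfies
$$
\int_0^{CH}|\varphi|^sW'\,dt\le C\,b_0\int_0^{CH}|\varphi'|^st^{m-1}dt,\qquad b_0=\sup_{0<r<CH}W(r)\Big(\int_r^{CH}t^{-\frac{m-1}{s-1}}dt\Big)^{s-1}.
$$
We estimate the two factors in $b_0$.

- If $m>s$, they are bounded by $Cr^{m-s}$ and $Cr^{s-m}$.
- If $m<s$, they are bounded by $Ch^{m-s}$ and $CH^{s-m}$.
- If $m=s$, the second is $\ln^{s-1}(CH/r)$. The first is at most $CL$, and at most $(r/h)^s$ when $r\le h$.

In all cases $b_0\le C(G+\kappa L)^s$. Multiply $f-\langle f\rangle_Q$ by a cut-off function equal to 1 on $Q$ and supported in $3Q$, and apply the inequality on the rays orthogonal to $\Pi$. Poincaré's inequality on $3Q$ then gives the second estimate. Summing over a partition into cubes gives (3.4). □

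*Proof of Theorem 3.1(i).* Here $G=1$ and $\kappa=0$. We use (2.2) with the $m+1$ weights $\theta_1,\dots,\theta_m,\theta_*$ and with $w_{m+1}=0$. The weights are Lipschitz and $\theta_j$ vanishes near $\Gamma_j$, so $v_j\in V_j$ for $j\le m$.

The function (2.3) belongs to $K$. For smooth positive weights this follows by applying Property 3.1 twice. For Lipschitz weights it follows by approximation, since $K$ is weakly closed.

By (3.2), (3.4) and Poincaré's inequality,
$$\sum_{j=1}^{m+1}|v_j|_{1,s}\le \frac CH\Big(|v-w|_{1,s}+\sum_j|w_j|_{1,s}\Big)$$
uniformly in $h$. Since $\rho>0$ almost everywhere, $v_{m+1}=\theta_*(v-u_m)\to0$ in $L^s$ as $h\to0$. The weak limits of $v_1,\dots,v_m$ along a subsequence therefore satisfy Assumption 2.1. □

### 3.2 Arbitrary subdomains

Let $m\le d$ and $k=d-m$, and consider any $(m,H)$-decomposition. For $x^*\in\mathbf R^d$, let $\Delta(x^*)$ be the $m$-simplex with vertices $p_0=x^*$ and $p_a=x^*+Re_a$, $a=1,\dots,m$. We extend its barycentric coordinates to $\mathbf R^d$ by
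$$\lambda_a(x)=(x_a-x_a^*)/R\quad(1\le a\le m),\qquad \lambda_0=1-\sum_{a\ge1}\lambda_a .$$
They have Lipschitz constants at most $m/R$.

We give each subdomain a *label* $a\in\{0,\dots,m\}$ such that $\lambda_a\ge1/(m+1)$ at one of its points. By the choice of $R$,
$$
\lambda_a\ge\frac1{2m+2}\quad\text{within distance $H$ of any subdomain with label }a. \tag{3.5}
$$
Given $v_i\in V_i$, put $\psi_a=\sum_i\mathbf 1_{\Omega_{i,a}}|v_i|$, where $\Omega_{i,a}$ is the union of the subdomains with color $i$ and label $a$. Approximating $v_i$ in $C_c^\infty(\Omega_i)$, we see that $\psi_a\in W^{1,s}(\mathbf R^d)$ and
$$
\sum_a\psi_a=\sum_i|v_i|,\qquad \sum_a|\nabla\psi_a|\le\sum_i|\nabla v_i|,\qquad \min_a\psi_a=0 . \tag{3.6}
$$
The last identity holds because a point lies in at most $m$ subdomains, while there are $m+1$ labels.

**Lemma 3.2.** *Let $v_i\in V_i$ and $0<r\le H$. Every simplex $\Delta(x^*)$ contains a point $x$ such that*
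$$\Big\langle\sum_i|v_i|\Big\rangle_{B(x,r)}\le Cr\Big\langle\sum_i|\nabla v_i|\Big\rangle_{B(x,r)} .$$

*Proof.* The function $t_a(x)=\langle\psi_a\rangle_{B(x,r)}$ is continuous and nonnegative. By (3.5), it vanishes on the facet $\lambda_a=0$. If all the $t_a$ vanish at some point of the simplex, we take that point.

Otherwise, the functions $t_a/\sum_{a'}t_{a'}$ are the barycentric coordinates of a continuous map of the simplex into itself which preserves each face. Such a map is onto. Hence all the $t_a$ have the same value $t$ at some point $x$. Since $\min_a\psi_a=0$, we have $t\le\sum_a|\psi_a-t|$ pointwise. We average over $B(x,r)$ and use Poincaré's inequality and (3.6). □

**Lemma 3.3.** *Let $v=\sum_{i=1}^mv_i+z$, where $v_i\in V_i$, $z\in L^s$, and $v\ge1$ on $D$. Then, for $0<h<H$,*
$$
\Big(\sum_i|v_i|_{1,s}+h^{-1}\|z\|_{0,s}\Big)^s\ge cH^{-m}\int_h^Hr^{m-s-1}dr .
$$

*Proof.* Let $g=\sum_i|\nabla v_i|+|z|/h$ and $h\le r\le H$. The cube $D$ contains at least $cH^{-d}$ disjoint cubes $x^*+[-H,R+H]^d$.

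In each of them, and for each $y\in\{0\}^m\times[0,R]^k$, Lemma 3.2 gives $x\in\Delta(x^*+y)$ with $1\le Cr\langle g\rangle_{B(x,r)}$. Therefore $Mg\ge c/r$ on $B(x,r)$. This ball meets the plane of the simplex in a set of $m$-dimensional measure $cr^m$. By Fubini's theorem,
$$|\{Mg\ge c/r\}|\ge cH^{-d}H^kr^m=c(r/H)^m .$$
Integrating the distribution function, we get $\int(Mg)^s\ge cH^{-m}\int_h^Hr^{m-s-1}dr$. The maximal theorem completes the proof. □

*Proof of Theorem 3.1(ii), (iii).* If $\zeta=\sum_iv_i$, we apply Lemma 3.3 with $z=0$ and let $h\to0$. For $m\le s$ the integral diverges, which proves (ii).

For (iii), it suffices to consider $v_i\in C_c^\infty(\Omega_i)$. Letting $r\to0$ in Lemma 3.2, we find a common zero of the $v_i$ in every simplex $\Delta(x^*)$. Thus $z=\zeta-\sum_iv_i$ takes the value 1 on every section of $D$ parallel to $\mathbf R^m\times\{0\}$. Since $s>m$, Morrey's inequality bounds the $W^{1,s}$ norm of $z$ on each section from below by $c$. Integration over the sections and Poincaré's inequality give $|z|_{1,s}\ge c$. □

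## 4 One and two-level multiplicative Schwarz method

Let $\Omega$ be polyhedral. We consider regular, quasi-uniform simplicial meshes $\mathcal T_h$ and $\mathcal T_H$, the first refining the second. The largest element diameter of $\mathcal T_h$ is $h\le H$, and that of $\mathcal T_H$ is comparable to $H$. The corresponding spaces of continuous piecewise linear scalar functions vanishing on $\partial\Omega$ are $V^h$ and $V_0^H$. We denote by $\phi_x$ the basis function at a fine node $x$, and by $I_h$ the nodal interpolation.

**Property 4.1.** *The set $K\subset V^h$ contains $I_h(\theta v+(1-\theta)w)$ whenever $v,w\in K$ and the nodal values of $\theta$ lie in $[0,1]$.*

Given an $(m,H)$-decomposition, let $V_i^h\subset V_i$, $i\le m$, be spanned by the $\phi_x\in V^h$ which vanish outside $\Omega_i$. A node is *covered* if its basis function lies in one of these spaces.

Since some nodes may be uncovered, we add *relaxation spaces* $V_{m+1}^h,\dots,V_{m+\nu}^h$. Each of them is spanned by basis functions whose supports have disjoint interiors, so its subproblem splits into scalar problems. The number $\nu$ depends only on the mesh regularity and is large enough that all the nodes could be included. By Friedrichs' inequality,
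$$
\|v_i\|_{0,s}\le CH|v_i|_{1,s}\quad(1\le i\le m),\qquad \|v_i\|_{0,s}\le Ch|v_i|_{1,s}\quad(i>m) \tag{4.1}
$$
for $v_i\in V_i^h$.

The one-level method uses $V_1^h,\dots,V_{m+\nu}^h$, and the two-level method puts $V_0^H$ before them. Let $C_0^{(l)}\in[1,\infty]$ be the least constant with which the $l$-level method satisfies Assumption 2.1 for all closed convex sets having Property 4.1.

**Theorem 4.1.** *Let $1\le m\le d+1$, $h\le H\le H_0$ and $l\in\{1,2\}$, and let $\Lambda_l$ be given by (1.1).*

*(i) For every $(m,H)$-decomposition and every choice of the relaxation spaces, $C_0^{(l)}\ge c\Lambda_l$. This bound already holds for the single set $K=\{v\in V^h: v\ge0\}$ and, if $l=1$, for $K=V^h$.*

*(ii) For the decomposition (3.1), with relaxation only at the nodes where $\theta_*>0$, we have $C_0^{(l)}\le C\Lambda_l$.*

By (3.2), the nodes relaxed in (ii) form a fraction $O((h/H)^m)$ of all the nodes.

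### 4.1 Upper bounds

*Proof of Theorem 4.1(ii).* Let $\theta_{m+j}$ equal $\theta_*$ at the nodes of $V_{m+j}^h$, and zero at the other nodes. We define the nodal values of $v_j$ by (2.2). If $j\le m$ and $\theta_j(x)>0$, then $\delta_j(x)>h$ and $\phi_x\in V_j^h$. Hence $v_j\in V_j^h$ for all $j$. By (2.3) and Property 4.1, $u_{j-1}+v_j\in K$.

On each element, $\omega$ varies by a bounded factor. By (3.2), the nodal values of each weight differ there by at most $Ch\omega$. For the relaxation weights this holds because $h\omega\ge c$ wherever $\theta_*>0$. Thus, for any sum $\theta$ of the weights,
$$|I_h(\theta f)|_{1,s}\le C(|f|_{1,s}+\|\omega f\|_{0,s}),\qquad f\in V^h .$$
Applying (3.4) and (4.1) to the $w_j$, we get
$$
\sum_{j\ge1}|v_j|_{1,s}\le C\Big(|v-w|_{1,s}+\|\omega(v-w)\|_{0,s}+(G+\kappa L)\sum_{j\ge1}|w_j|_{1,s}\Big). \tag{4.2}
$$
One more use of (3.4) proves the result for $l=1$. Taking $v_0=w_0$, we also obtain $C_0^{(2)}\le C\Lambda_1$.

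By [1, Lemma 5.2 and its proof] (see also [2]), for each $e\in V^h$ there is $I_He\in V_0^H$ which lies pointwise between $0$ and $e$ and satisfies
$$
H^{-1}\|e-I_He\|_{0,s}+|I_He|_{1,s}\le CC_{d,s}|e|_{1,s}. \tag{4.3}
$$
As in [1], we take $e=v-w-w_0$ and $v_0=w_0+I_He$. By Property 4.1, both $w+v_0$ and $v-I_He$ belong to $K$. We apply the preceding construction with $w+w_0$ and $v-I_He$ in place of $w$ and $v$. Their difference is $f=e-I_He$.

On a cube $Q$ of side $H$ we write
$$f=(e-\langle e\rangle_Q)+\langle f\rangle_Q-(I_He-\langle I_He\rangle_Q).$$
By (3.3) and the inverse inequality on $\mathcal T_H$,
$$
\|\omega f\|_{0,s,Q}\le C(G+\kappa L)|e|_{1,s,3Q}+CG\big(H^{-1}\|f\|_{0,s,Q}+|I_He|_{1,s,CQ}\big).
$$
Summing the $s$-th powers and using (4.2) and (4.3), we obtain $C_0^{(2)}\le C(C_{d,s}G+\kappa L)$. □

### 4.2 Lower bound in the critical case

From now on the decomposition is arbitrary. We define
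$$
\|v\|_*=\inf\Big\{\sum_{i=1}^{m+\nu}|v_i|_{1,s}:\ v=\sum_{i=1}^{m+\nu}v_i,\ v_i\in V_i^h\Big\}\in[0,\infty].
$$
We fix $c_*>0$ such that each coarse element contains a ball of radius $2c_*H$.

**Proposition 4.1.** *Let $m=s\le d$ and $H/h\ge C$. There is a nonzero $v\ge0$ in $V^h$, whose support has diameter at most $c_*H$, such that $\|v\|_*\ge cL|v|_{1,s}$.*

Lemma 3.3 gives only the factor $L^{1/s}$. To obtain $L$, the test function has to grow logarithmically toward the uncovered nodes. These nodes may form a very irregular set, and we use the topological degree to select a suitable part of it.

Throughout this subsection $m=s$, so $m\ge2$. We suppose that $A\ge2$ satisfies
$$
\|v\|_*\le A|v|_{1,m}\quad\text{for all }0\le v\in V^h\text{ with }\operatorname{diam}\operatorname{supp}v\le c_*H. \tag{4.4}
$$
It suffices to prove that $L\le CA$.

Let $x^*$ be the center of $D$, and label the subdomains as in Section 3.2. If a node $x$ is covered, the connected set $\{\phi_x>0\}$ lies in a subdomain, and we give $x$ the label of one such subdomain. An uncovered node receives a label $a$ with $\lambda_a(x)\ge1/(m+1)$. The set of uncovered nodes is denoted by $Z$.

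Let $\Phi_a$ be the sum of the $\phi_x$ with label $a$. Then $\Phi=(\Phi_0,\dots,\Phi_m)$ maps $D$ into the standard $m$-simplex. Let $b$ be its barycenter, and let $T=\Phi^{-1}(b)$. By construction,
$$
\Phi_a(y)>0\ \Longrightarrow\ \operatorname{dist}(y,Z)\le h\ \text{ or $y$ lies in a subdomain with label }a. \tag{4.5}
$$
No point lies in $m+1$ subdomains, so $T$ is within distance $h$ of $Z$. On an element meeting $T$ all the labels occur, and $\Phi$ has rank $m$. Hence $T$ is a finite union of polytopes of dimension at most $k=d-m$.

If $y_0,\dots,y_j$, $j\le d$, are independent and uniform in a ball of radius $r$, then for any $x$ and any $t>0$,
$$
\mathbf P\big(\operatorname{dist}(x,\operatorname{conv}\{y_0,\dots,y_j\})\le t\big)\le C(t/r)^{d-j}. \tag{4.6}
$$
Indeed, if a convex combination is within $t$ of $x$, its vertex of largest weight is within $(j+1)t$ of the affine hull of $x$ and the other $j$ vertices. Covering $T$ by $O(t^{-k})$ balls of radius $t$ and letting $t\to0$, we deduce that the convex hull of at most $m$ random points almost surely misses $T$. The same then holds for any absolutely continuous joint distribution.

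For an affine simplex $\sigma=(y_0,\dots,y_m)$ in $D$ whose boundary misses $T$, let $\deg\sigma$ be the Brouwer degree of $\Phi\circ\sigma$ at $b$. It is zero if $\sigma$ misses $T$, and in particular if two vertices coincide. We call a ball in $D$ *essential* if
$$\mathbf P(\deg\sigma\ne0)\ge\eta$$
when the vertices are independent and uniform in that ball. The small constant $\eta>0$ depends only on $d$ and $m$, and is fixed in Lemma 4.2.

The ball $B(x^*,2R)$ is essential if $\eta\le(H/2R)^{d(m+1)}$. Indeed, suppose that $|y_a-p_a|\le H$ for all $a$. On the facet opposite to $y_a$ we then have $\lambda_a\le1/(4m+4)$, and so $\Phi_a=0$ by (3.5) and the choice of the labels. Thus $\Phi\circ\sigma$ preserves the faces and has degree $\pm1$.

Let $r_j=2^{j-J}\,2R$ for $0\le j\le J$, where $J$ is determined by $h\le r_0<2h$. Then $L\le CJ$. We define
$$
E_j=\{x:\ |x-x^*|+2r_j\le2r_J,\ B(x,r_j)\text{ is essential}\},
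$$
$$
U_j=\bigcup_{x\in E_j}B(x,r_j),\qquad d\mu=\sum_{j=0}^Jr_j^{-m}\mathbf 1_{U_j}\,dx .
$$
We have just seen that $x^*\in E_J$.

**Lemma 4.1.** *For every $v\in V^h$, $\int|v|^md\mu\le C\|v\|_*^m$.*

*Proof.* Let $v=\sum_{i=1}^{m+\nu}v_i$, and define $\psi_a$ from $v_1,\dots,v_m$ as in Section 3.2. We put
$$g=\sum_{i=1}^{m+\nu}|\nabla v_i|+h^{-1}\sum_{i>m}|v_i|,\qquad q=m-\tfrac12 .$$
Let $B=B(x,r)$ with $x\in E_j$ and $r=r_j$. Fix a label $a$, and let $\sigma\subset B$ have nonzero degree.

Let $b^a$ be the $a$-th vertex of the standard simplex. The linear homotopy from $\Phi$ to the constant $b^a$ must take the value $b$ on $\partial\sigma$. Hence there is $y\in\partial\sigma$ with $\Phi(y)=b+\tau(b-b^a)$ for some $\tau\ge0$. In particular, $\Phi_{a'}(y)>0$ for all $a'\ne a$.

By (4.5), either $y$ is within $h$ of an uncovered node, or $y$ lies in $m$ subdomains with labels different from $a$. In both cases $\psi_a$ has a zero in $\bar B(y,h)$. Since $\sum_{i\le m}|\nabla v_i|$ is constant on each element, it follows that
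$$\langle\psi_a\rangle_{B(y,r_0)}\le Cr_0\langle g\rangle_{B(y,2r_0)} .$$
Poincaré's inequality on the balls $B(y,t)$, $t=r_0,2r_0,4r_0,\dots,2r$, now gives
$$
\mathbf 1_{\{\deg\sigma\ne0\}}\langle\psi_a\rangle_B\le C\sum_tt\,\sup_{y\in\partial\sigma}\langle g^q\rangle_{B(y,t)}^{1/q}. \tag{4.7}
$$
For random $\sigma$, inequality (4.6) applied to the facets yields
$$
\mathbf E\sup_{y\in\partial\sigma}\langle g^q\rangle_{B(y,t)}\le Ct^{-d}\int_{3B}g(z)^q\,\mathbf P(\operatorname{dist}(z,\partial\sigma)\le t)\,dz\le C(r/t)^{m-1}\langle g^q\rangle_{3B}.
$$
Since $q>m-1$, we have $\sum_tt(r/t)^{(m-1)/q}\le Cr$. Taking expectations in (4.7), we get $\eta\langle\psi_a\rangle_B\le Cr\langle g^q\rangle_{3B}^{1/q}$.

Now $|v|\le\sum_a\psi_a+hg$, and $|v-\langle v\rangle_B|\le CrM(|\nabla v|)$ on $B$. Therefore
$$|v|\le Cr_j\,(M(g^q))^{1/q}\quad\text{on }U_j .$$
At each point, the density of $\mu$ is at most twice its largest term. Since $m/q>1$, the maximal theorem and (4.1) give
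$$\int|v|^md\mu\le C\int(M(g^q))^{m/q}\le C\int g^m\le C\Big(\sum_i|v_i|_{1,m}\Big)^m. \qquad\square$$

For $r\ge h$, let $\chi_{x,r}\in V^h$ be a nonnegative cut-off function equal to 1 on $B(x,r)$, supported in $\bar B(x,4r)$, and with $|\nabla\chi_{x,r}|\le C/r$. If $8r\le c_*H$, then (4.4) gives $\|\chi_{x,r}\|_*^m\le CA^mr^k$. In any decomposition of $\chi_{x,r}$, the relaxation components add up to 1 at the nodes of $Z\cap B(x,r)$. Using (4.1) and Lemma 4.1, and covering by boundedly many such balls, we obtain
$$
\#\big(Z\cap B(x,3r_j)\big)\le CA^m(r_j/h)^k,\qquad \mu(B(x,2r_j))\le CA^mr_j^k,\qquad x\in E_j. \tag{4.8}
$$

The next lemma shows that an essential ball contains as many smaller essential balls as a $k$-dimensional plane would provide.

**Lemma 4.2.** *If $\eta$ is small enough, there is an integer $1\le\gamma\le C\ln A$ with the following property. For $x\in E_j$ and $0\le i\le j-\gamma$, the set $E_i\cap B(x,r_j)$ contains an $r_i$-separated set of at least $c(r_j/r_i)^k$ points.*

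*Proof.* We write $r=r_j$, $r'=r_i$ and $n=4mr/r'$. Let $\sigma$ be a random simplex in $B(x,r)$.

*Step 1.* We divide $\sigma$ into the $n^m$ simplices $\tau$ of its Freudenthal subdivision. They have equal volumes and diameters at most $r'/2$. The boundary of $\sigma$ is divided into $(m+1)n^{m-1}$ facets. We order the vertices of the subdivision.

Next, we partition $\mathbf R^d$ into congruent cubes $Q$ of diameter $r'/2$. We choose uniform points $\xi_Q\in Q$, independent of each other and of $\sigma$, and put $\pi y=\xi_Q$ for $y\in Q$. The degree is additive and vanishes on boundaries. Hence the prism decomposition of the homotopy which moves each vertex $y$ to $\pi y$ gives
$$
\deg\sigma=\sum_\tau\pm\deg\pi\tau+\sum_{(z_0,\dots,z_{m-1})}\ \sum_{a=0}^{m-1}\pm\deg(z_0,\dots,z_a,\pi z_a,\dots,\pi z_{m-1}), \tag{4.9}
$$
where the second sum is over the boundary facets. All these degrees are defined almost surely, because the distinct vertices of each simplex have an absolutely continuous joint distribution.

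*Step 2.* We estimate the boundary terms in (4.9). The vertices of a fixed $\tau$ are obtained from those of $\sigma$ by a linear map whose determinant is $\pm n^{-md}$. Their joint density is therefore at most $Cr^{-d}(r')^{-md}$.

The same bound holds for the vertices of a boundary term, on the event that they are distinct. Indeed, we integrate out $m-a$ vertices of $\tau$, each over a volume $C(r')^d$. We replace them by $m-a$ conditionally independent points, each with density at most $C(r')^{-d}$.

A simplex of nonzero degree passes within $h$ of some node $z\in Z\cap B(x,3r)$, and then all its vertices lie in $B(z,3r')$. By the density bound and (4.6), this has probability at most $C(r'/r)^d(h/r')^k$ for given $z$.

Let $X(\sigma)$ be the conditional expectation, given $\sigma$, of the number of nonzero boundary terms. From (4.8),
$$
\mathbf EX\le Cn^{m-1}A^m(r/h)^k(r'/r)^d(h/r')^k\le CA^mr'/r .
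$$
We choose $\gamma$ such that $CA^m2^{-\gamma}\le\eta^2/2$. By Markov's inequality, with probability at least $\eta/2$ we have both $\deg\sigma\ne0$ and $X(\sigma)<\eta$.

*Step 3.* Fix such a $\sigma$, outside a null set. We claim that $B(y,r')$ is essential for some vertex $y$ of its subdivision.

Suppose not. The cubes containing the vertices of a given $\tau$ lie in one ball $\bar B(y,r')$ which is not essential, and each occupies a fixed fraction of its volume. Hence $\mathbf P(\deg\pi\tau\ne0)\le C\eta$, where $C$ depends only on $d$ and $m$. This event is the same for all $\tau$ having the same set of $m+1$ cubes.

For a set $\mathcal Q$ of cubes, consider the event that some term of (4.9) involving exactly the points $\xi_Q$, $Q\in\mathcal Q$, is nonzero. Its probability is at most $C\eta+X(\sigma)\le(C+1)\eta$. The sets $\mathcal Q$ which occur consist of cubes within distance $r'$ of each other. So each event shares variables with at most $N_0=N_0(d,m)$ others.

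We fix $\eta$ so small that $4N_0(C+1)\eta\le1$. The Lovász local lemma [7] states that finitely many events of probability at most $1/(4N_0)$, each mutually independent of all but $N_0$ of the others, are all avoided with positive probability. On that event (4.9) gives $\deg\sigma=0$, a contradiction.

*Step 4.* The vertex found in Step 3 belongs to $E_i$, since $|y-x|+2r'\le2r$. Thus $\sigma$ meets $E_i\cap B(x,r)$ with probability at least $\eta/2$. If $Y$ is a maximal $r'$-separated subset of this set, then (4.6) gives $\eta/2\le C\,\#Y\,(r'/r)^k$. □

*Proof of Proposition 4.1.* Increasing $\gamma$ by a constant, we may assume that $\gamma\ge4$ and that $4r_j\le c_*H$ for $j\le J-\gamma$. For these $j$, Lemma 4.2 shows that $E_j\ne\emptyset$, and we put
$$t_j=\inf_{x\in E_j}r_j^{-k}\mu(B(x,2r_j)).$$
By the same lemma, each $i\le j-\gamma$ contributes at least $cr_j^k$ to $\mu(B(x,2r_j))$. Together with (4.8), this gives
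$$
c(j-\gamma)\le t_j\le CA^m . \tag{4.10}
$$

We now show that a lower bound for the $t_i$ improves itself. Suppose that $t_i\ge t>0$ for all $i$ in a set $I$ of $\ell$ indices not exceeding $j-\gamma$. For $x\in E_j$ and $i\in I$, choose an $r_i$-separated set $Y_i\subset E_i\cap B(x,r_j)$ of exactly $\lceil c(r_j/r_i)^k\rceil$ points. Let
$$v=\sum_{i\in I}\sum_{y\in Y_i}\chi_{y,2r_i}.$$
This function is supported in $B(x,2r_j)$, and $\int v\,d\mu\ge c\,\ell\,t\,r_j^k$.

For fixed $i$, the supports of the cut-off functions have bounded overlap, and their union $S_i$ has measure at most $Cr_j^kr_i^m$. Since the radii form a geometric sequence,
$$|\nabla v|^m\le C\Big(\sum_{i\in I}r_i^{-1}\mathbf 1_{S_i}\Big)^m\le C\sum_{i\in I}r_i^{-m}\mathbf 1_{S_i}.$$
Hence $|v|_{1,m}^m\le C\ell r_j^k$. Hölder's inequality, Lemma 4.1 and (4.4) yield
$$(c\,\ell\,t\,r_j^k)^m\le\mu(B(x,2r_j))^{m-1}\,CA^m\ell\,r_j^k ,$$
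that is,
$$
t_j\ge c\,\ell\,t\,(t/A^m)^{1/(m-1)} .
$$
Consequently, if $t_j\ge t$ for $j_0\le j\le J-\gamma$, then $t_j\ge2t$ for
$$j_0+\gamma+\big\lceil C(A^m/t)^{1/(m-1)}\big\rceil\le j\le J-\gamma .$$

By (4.10), we may start with $j_0=\gamma+\lceil J/2\rceil$ and $t=cJ$. After at most $C\ln A$ doublings, $t$ exceeds the upper bound in (4.10), so the range of indices must be empty. We add up the increments of $j_0$, in which the terms $(A^m/t)^{1/(m-1)}$ form a geometric series, and obtain
$$
J\le C\ln^2A+C(A^m/J)^{1/(m-1)} .
$$
Whichever term on the right is larger, it follows that $J\le CA$. Therefore $L\le CA$. □

### 4.3 Lower bounds for the two methods

For $v\in V^h$, let $K_v$ be the subspace of the functions in $V^h$ which vanish at every node where $v$ vanishes. It has Property 4.1.

**Proposition 4.2.** *There is a nonzero $v\ge0$ in $V^h$ with $\|v\|_*\ge c\Lambda_1|v|_{1,s}$. If $H/h\ge C$, there is also a nonzero $v\ge0$ with $\|v\|_*\ge c\Lambda_2|v|_{1,s}$ and $K_v\cap V_0^H=\{0\}$.*

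*Proof.* It suffices to treat the two terms of $\Lambda_l$ separately. We first note that
$$
\|v\|_*\ge cG/H\quad\text{if }v\ge1\text{ on }D. \tag{4.11}
$$
If $m>\min\{s,d\}$ or $H<2h$, this follows from (4.1). Otherwise it follows from (4.1) and Lemma 3.3 with $z=\sum_{i>m}v_i$.

Taking $v=I_h\zeta$ gives the term $P_1G$. Proposition 4.1 gives the term $\kappa L$, which is at most $CP_1G$ when $H/h$ is bounded. This proves the first assertion.

Now let $H/h$ be large. By the choice of $c_*$, each coarse element contains a fine element on which the function of Proposition 4.1 vanishes. For this function $K_v\cap V_0^H=\{0\}$, so it remains to obtain the term $P_2G$.

Let $Z_1$ be the set of coarse nodes. Shrink each coarse element by the factor $1/2$ about its barycenter, and let $Z_2$ consist of one nearest fine node for each vertex of the shrunken elements. Each of the two sets has at most $CH^{-d}$ points and contains $d+1$ affinely independent points of every coarse element. Moreover, $\operatorname{dist}(Z_1,Z_2)\ge2c_1H$ for some $c_1>0$. We define
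$$
\varphi(t)=\int_0^{\min\{t,c_1H\}}(\tau+h)^{-\frac{d-1}{s-1}}d\tau,\qquad v^{(j)}=I_h\Big(\zeta\,\frac{\varphi(\operatorname{dist}(\cdot,Z_j))}{\varphi(c_1H)}\Big),\quad j=1,2 .
$$
Then $K_{v^{(j)}}\cap V_0^H=\{0\}$, and $v^{(1)}+v^{(2)}\ge1$ on $D$.

The quantity $\varphi(c_1H)^{s-1}$ is comparable to $H^{s-d}C_{d,s}^s$. Integrating in polar coordinates about the points of $Z_j$, we get
$$
|v^{(j)}|_{1,s}^s\le C+CH^{-d}\varphi(c_1H)^{1-s}\le C\big(1+(HC_{d,s})^{-s}\big)\le C(HP_2)^{-s}.
$$
By (4.11) and the triangle inequality, one of the two functions satisfies $\|v^{(j)}\|_*\ge cG/H\ge cP_2G|v^{(j)}|_{1,s}$. □

*Proof of Theorem 4.1(i).* In Assumption 2.1 we take $w=0$, $w_i=0$, and $v$ from Proposition 4.2. For $l=1$ we get $\|v\|_*\le C_0|v|_{1,s}$ directly.

For $l=2$ and $K=\{v\ge0\}$, all the components $v_i$ are nonnegative, so $0\le v_0\le v$. Thus $v_0\in K_v\cap V_0^H=\{0\}$, and the same inequality holds. Finally, if $H/h$ is bounded, then $\Lambda_2$ is bounded and we use $C_0\ge1$. □

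**Remark 4.1.** The two-level lower bound uses the constraints to exclude the coarse correction. It is not asserted for the two-level method without constraints.

## 5 Example: the $s$-Laplacian

A large $C_0$ could a priori be a defect of the convergence theory only. We show that it slows the method itself, for the model functional of [1],
$$F(v)=\frac1s\int_\Omega|\nabla v|^s-f(v),\qquad f\in V' .$$
We write $p=\max\{s,2\}$.

**Lemma 5.1.** *Let $K$ be a closed linear subspace and $n\ge1$. Suppose that Algorithm 2.1, started from $u^0=0$, gives $|u-u^n|_{1,s}\le1/2$ for every $f$ whose solution satisfies $|u|_{1,s}=1$. Then every $v\in K$ is a sum of elements $v_i\in V_i\cap K$ with*
$$\sum_i|v_i|_{1,s}\le C(nN)^{1-1/p}|v|_{1,s}.$$

*Proof.* Let $|v|_{1,s}=1$ and $f(w)=\int|\nabla v|^{s-2}\nabla v\cdot\nabla w$. Then $u=v$ and $F(0)-F(u)\le1$. The iterates satisfy $F\le0$, so their norms are at most $s^{1/(s-1)}$.

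By uniform convexity, a correction $w$ decreases $F$ by at least $c|w|_{1,s}^p$ (see [1, (2.17) and Section 6]). By Hölder's inequality, the norms of the first $nN$ corrections add up to at most $C(nN)^{1-1/p}$. Grouping them by subspace gives the required decomposition of $u^n$. We repeat the argument for the rescaled remainder $v-u^n$, whose norm is at most $1/2$, and sum the resulting geometric series. □

**Corollary 5.1.** *Let $H\le H_0$, consider any $(m,H)$-decomposition, and let $u^0=0$.*

*(i) In the Sobolev space, let $K=V$ and $m\le\min\{s,d\}$. For every $n$ there is an $f$ with $|u|_{1,s}=1$ and $|u-u^n|_{1,s}>1/2$. If in addition $m<s$, the iterates do not converge to the solution when $u=\zeta$.*

*(ii) For the $l$-level method of Section 4, there is a subspace $K$ having Property 4.1, with $K=V^h$ if $l=1$, such that for every $n<c\Lambda_l^{p/(p-1)}$ some $f$ gives $|u|_{1,s}=1$ and $|u-u^n|_{1,s}>1/2$.*

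*Proof.* Part (i) follows from Lemma 5.1 and Theorem 3.1(ii), (iii), since all the iterates lie in $V_1+\dots+V_m$.

For (ii), we apply Lemma 5.1 to the function $v$ of Proposition 4.2, taking $K=K_v$ if $l=2$. If $l=2$ and $H/h$ is bounded, a small $c$ leaves only the trivial case $n=0$. □

For $s=2$ and a subspace $K$, the energy error equals $\frac12|u-u^n|_{1,2}^2$. Combining Corollary 5.1(ii) with (2.1) and Theorem 4.1(ii), we obtain matching bounds.

**Corollary 5.2.** *In the setting of Section 4, let $s=2$ and $d\ge2$. Consider the number of iterations which the $l$-level method needs to reduce the energy error by the factor 4, in the worst case over $f$, $u^0$ and the sets $K$ having Property 4.1. Its minimum over all $(m,H)$-decompositions and relaxation spaces has the exact order*
$$
P_l^2\,\frac Hh\quad(m=1),\qquad\quad P_l^2L+L^2\quad(m=2),\qquad\quad P_l^2\quad(3\le m\le d+1).
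$$
*These orders are attained by the shifted partitions (3.1).*

For $s\ne2$, Theorem 4.1 gives the exact order of $C_0$, but we do not claim that the exponent $p/(p-1)$ in the iteration bound is sharp.
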